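# Leave-One-Out Without Stability: Distribution-Free Guarantees for Kernel Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation (LOO) estimates the error of a predictor from its own training set. For kernel least squares, existing guarantees need explicit regularization or structured covariates, and they exclude the interpolation threshold. We show that label noise alone suffices. If each of two labels has conditional probability at least η, then LOO estimates the misclassification rate with mean squared error O(log(2+nη)/√(nη)). The constant is absolute: the bound holds for every kernel, every ridge including zero, every input distribution and every sample size. It therefore covers classifiers that are not stable. The bound is optimal in both n and η up to the logarithm. For regression with noise level σ, LOO recovers the tail probabilities of the test residual at all thresholds o(σ√n), and this range is sharp. With three classes, the analogous classification guarantee is false.

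## 1 Introduction

Leave-one-out cross-validation (LOO) estimates the test error of a predictor by refitting it n times, each time scoring the one sample that was withheld. For kernel least squares the refits have a closed form, which makes LOO a standard error estimate for ridge regression, Gaussian processes and least-squares classifiers. Bachmann et al. (2022) found that it also tracks the test performance of interpolating neural tangent kernel predictors. LOO is always unbiased for the average error at sample size n−1. The harder question is whether it is close to the error of the predictor that was actually trained.

Existing answers are of two kinds. The first is free of the input distribution. It covers nearest-neighbour and kernel voting rules (Rogers & Wagner, 1978; Devroye & Wagner, 1979), but reaches kernel ridge regression only with a bounded kernel, a large ridge and a Lipschitz loss (Bousquet & Elisseeff, 2002). The second allows a vanishing ridge (Patil et al., 2021; 2022), but requires covariates that are linear images of independent coordinates, with dimension away from the sample size in the ridgeless case. In both settings, deleting a sample barely changes the prediction at a new point. At the interpolation threshold this stability is lost.

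We ask whether kernel least squares nevertheless has a guarantee of the first kind, with no condition on the kernel, the ridge or the inputs. It does. For all n larger than an absolute constant,

$$
c\min\Big\{1,\frac1{\sqrt{n\eta}}\Big\}\;\le\;\sup\ \mathbb E\big(\text{LOO error}-\text{test error}\big)^2\;\le\; C\,\frac{\log(2+n\eta)}{\sqrt{n\eta}} .
$$

The supremum runs over all kernels, all ridges λ ≥ 0 and all binary classification problems with η ≤ P(y=1|x) ≤ 1−η.

The proof writes the loss as a difference of two indicators. One records the sign of the residual, and a counting argument shows that LOO always estimates its mean accurately. The other vanishes unless the residual is small. For it we show that the predictor only has to be insensitive to samples *whose own residual is small*, and that label noise forces this insensitivity.

**Contributions**

- Section 3: We prove that LOO is accurate for any learning rule that is stable under the addition of samples with non-zero score. We also give an assumption-free bound for residual signs.
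- Section 4: We obtain the distribution-free guarantee, with consequences for classification and for the squared error.
- Section 5: We show that least squares at the interpolation threshold is unstable, attains our bound up to the logarithm, and defeats LOO when there are three classes.

## 2 Setup and background

The samples $z_i=(x_i,y_i)\in\mathcal X\times\mathbb R$ are i.i.d., where $\mathcal X$ is any measurable space. We write $S_m=(z_1,\dots,z_m)$, and $z,z'$ denote further independent samples. The symbols c, C and $n_0$ denote positive absolute constants.

### 2.1 Least-squares rules and leave-one-out

Let k be a measurable positive semi-definite kernel and let λ>0. The *ridge rule* maps a training set S, with inputs X, labels **y** and Gram matrix K, to

$$f_S(x)=k(x,X)(K+\lambda I)^{-1}\mathbf y .$$

A *least-squares rule* is a ridge rule or a pointwise limit of ridge rules. Letting λ↓0 gives the ridgeless predictor $k(x,X)K^{+}\mathbf y$, which includes ordinary least squares and minimum-norm interpolation. Replacing k by k+a and letting a→∞ gives an unpenalized intercept.

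The kernel and ridge may be chosen as functions of n and of the distribution, but not of the sample. The same pair is used in the refits. Random features and tangent kernels at initialization are covered by conditioning on their randomness.

The residual is $r(z;S)=y-f_S(x)$. A *score* is a measurable function $u(z;S)\in\{0,1\}$ that is symmetric in S. Its LOO value and its test value are

$$L_m=\frac1m\sum_{i=1}^m u(z_i;S_m\setminus z_i),\qquad R_m=\mathbb E\,[u(z;S_m)\mid S_m].$$

### 2.2 The influence of one sample

We use two standard consequences of block inversion for ridge rules. Let

$$c_S(x,x')=k(x,x')-k(x,X)(K+\lambda I)^{-1}k(X,x'),$$

which is again positive semi-definite. Adding z′ to the training set changes the residual at z according to

$$r(z;S+z')=r(z;S)-w\,r(z';S),\qquad w=\frac{c_S(x,x')}{c_S(x',x')+\lambda}. \tag{1}$$

Thus w is the coefficient of y′ in $f_{S+z'}(x)$, and it depends only on the inputs. If w′ is the coefficient with z and z′ exchanged, then $0\le ww'<1$.

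Second, the coefficients $\alpha=(K+\lambda I)^{-1}\mathbf y$ satisfy

$$\alpha_i=\big[(K+\lambda I)^{-1}\big]_{ii}\; r(z_i;S\setminus z_i). \tag{2}$$

In particular, each coefficient has the sign of the corresponding LOO residual.

## 3 Two estimates for leave-one-out

**Adding one sample.** For a score u of an arbitrary learning rule, define

$$\delta_m=\mathbb E\Big[u(z_{m+1};S_m)\big(|L_{m+1}-L_m|+|R_{m+1}-R_m|\big)\Big]. \tag{3}$$

This measures the effect of a new sample only when its score is one. Samples with score zero may change the predictor completely. All proofs are in Appendix A.

**Theorem 1.** *For every score and all integers $1\le J<n$,*

$$\mathbb E(L_n-R_n)^2\le\frac4{(J+1)^2}+6(1+\log J)\max_{n-J\le m<n+J}\delta_m .$$

Informally, samples with score one arrive at rate R and are deleted at rate L. If they do not affect (L,R), the probability of a given value of this pair is multiplied by R/L with each additional sample. Probabilities cannot exceed one, so R/L must be close to one.

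**Residual signs.** For the sign of the residual, no stability is needed at all.

**Proposition 2.** *For every ridge rule, every distribution, every measurable $g(z)\in\{-1,1\}$ and every n≥2, the score $\mathbf 1\{g(z)r(z;S)>0\}$ satisfies $\mathbb E(L_n-R_n)^2\le 40/\sqrt n$.*

**Related work.** Singh et al. (2022) study the test loss by comparing a fit before and after adding one sample, using first-order influence functions. We use this add-one-in comparison with the exact update (1). Campi & Garatti (2023) prove two-sided concentration for compression schemes, in which certain samples have no effect at all. Theorem 1 allows them a small effect.

Proposition 2 combines the counting argument of sample compression (Littlestone & Warmuth, 1986) with uniqueness in positive definite complementarity problems (see Stickney & Watson, 1978). Gibbs et al. (2025) relate the signs of dual variables and LOO residuals in quantile regression, and prove consistency under proportional asymptotics.

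## 4 Upper bound on the estimation error

### 4.1 Upper bound

Fix b>0 and η∈(0,1]. We call an input x *(b,η)-noisy* if

$$\sup_a\ \mathbb P(a\le y\le a+b\mid x)\le1-\eta ,$$

and let ν be the probability that x is not (b,η)-noisy.

**Theorem 3.** *Take any least-squares rule, any distribution and any n≥2. Let $g(z)\in\{-1,1\}$ and $t(z)\in[0,\tau]$ be measurable, and put*

$$\varepsilon=\min\Big\{1,\ \nu+\frac{1+\tau/b}{\sqrt{n\eta}}\Big\}.$$

*Then the score $\mathbf 1\{g(z)\,r(z;S)>t(z)\}$ satisfies*

$$\mathbb E(L_n-R_n)^2\le C\,\varepsilon\log(e/\varepsilon).$$

**On the noise condition.** For labels ±1, an input is (1,η)-noisy exactly when η ≤ P(y=1|x) ≤ 1−η. Under Gaussian noise of variance at least σ², every input is (σ,1/2)-noisy. The regression function is arbitrary, and nothing is assumed about moments, eigenvalues or the size of the risk.

### 4.2 Classification and regression

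For labels ±1, predict +1 when $f_S(x)\ge0$ and −1 otherwise. Let $\mathrm{err}_n$ be the misclassification probability given $S_n$, and let $\mathrm{loo}_n$ be its LOO estimate.

**Corollary 4.** *The following hold for least-squares rules.*

*(a) If η ≤ P(y=1|x) ≤ 1−η almost surely, then*

$$\mathbb E(\mathrm{loo}_n-\mathrm{err}_n)^2\le C\,\frac{\log(2+n\eta)}{\sqrt{n\eta}} .$$

*(b) For each fixed distribution with 0<P(y=1|x)<1 almost surely, this mean squared error tends to zero uniformly over all least-squares rules.*

*(c) Suppose the rule is trained on $y_i+\zeta_i$, where the $\zeta_i$ are independent and uniform on [−b,b] with 0<b≤1, and is scored against the original labels. Then for every distribution the mean squared error is at most $C\log(2+nb^2)/(b\sqrt n)$.*

For regression, let $\mathrm{Risk}_n=\mathbb E[r(z;S_n)^2\mid S_n]$ and let $\mathrm{LOO}_n$ be the mean squared LOO residual.

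**Corollary 5.** *Suppose that y given x is Gaussian with variance at least σ². For every least-squares rule and τ>0, with $\varepsilon=\min\{1,(1+\tau/\sigma)/\sqrt n\}$,*

$$\mathbb E|\mathrm{LOO}_n-\mathrm{Risk}_n|\le C\tau^2\sqrt{\varepsilon\log(e/\varepsilon)}+\sum_{m=n-1}^{n}\mathbb E\big(r(z;S_m)^2-\tau^2\big)_+ .$$

*In particular, consider any sequence of problems and scales $M_n=o(n\sigma^2)$ for which the variables $r(z;S_m)^2/M_n$, m∈{n−1,n}, are uniformly integrable. Then $\mathbb E|\mathrm{LOO}_n-\mathrm{Risk}_n|=o(M_n)$.*

**Takeaways.** Classification needs no condition on the predictor, and a vanishing perturbation of the training labels removes the noise assumption too. For the squared error some tail condition is unavoidable, since the risk can be carried by inputs too rare to appear in the sample. Given that condition, the risk may diverge at any rate o(nσ²).

## 5 The case of the interpolation threshold

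Throughout this section the kernel is linear and the ridge is zero. We first check that Corollary 4 covers unstable classifiers.

**Proposition 6.** *Let n≥2, let $x\sim N(0,I_n)$, and let y be an independent fair sign. Then $f_{S_n}(x)$ and $f_{S_{n-1}}(x)$ have different signs with probability at least 1/4.*

The interpolation threshold also shows that our upper bound is essentially sharp.

**Theorem 7.** *Let $n\ge n_0$.*

*(a) Let 1/n ≤ η ≤ 1/2 and x=(1,ξ) with $\xi\sim N(0,I_{n-2})$. Let y be independent of x, equal to −1 with probability η and to +1 otherwise. Then*

$$\mathbb E(\mathrm{loo}_n-\mathrm{err}_n)^2\ge c/\sqrt{n\eta}.$$

*(b) Let $x\sim N(0,I_{n-1})$ and $y\sim N(0,\sigma^2)$ be independent. For $\sigma\le t\le\sigma\sqrt n$, the score $\mathbf 1\{r(z;S)>t\}$ satisfies*

$$\mathbb E(L_n-R_n)^2\ge c\,t/(\sigma\sqrt n).$$

The example with η=1/n also meets the noise condition for every smaller η. Hence LOO is uniformly consistent for binary classification if and only if nη→∞. Under Gaussian noise, it is uniformly consistent for the residual tail at t≥0 if and only if t=o(σ√n). Part (b) is in line with the undercoverage of jackknife intervals that Barber et al. (2021) observed in simulations at the threshold.

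**More than two classes.** With several classes, one regresses the one-hot labels and predicts the class with the largest output. The guarantee then fails even with constant label noise.

**Proposition 8.** *Let $x\sim N(0,I_{n-1})$, and let the class be independent of x with probabilities (1/2,1/4,1/4). Then $\liminf_n\mathbb E(\mathrm{loo}_n-\mathrm{err}_n)^2>0$.*

## 6 Discussion

**Summary.** For binary least-squares classification, label noise makes LOO accurate for every kernel, ridge, input distribution and sample size, whether or not the classifier is stable. We determined the worst-case error up to a logarithm, along with the exact noise level and residual scale at which uniform consistency ends.

**Related theoretical work on leave-one-out.** The closest classical result is that of Devroye & Wagner (1979). They obtain mean squared error of order $n^{-1/2}$ for a class of kernel voting rules, using anti-concentration of a weighted vote to prove stability. Lemma 9 below uses the same idea. For least squares it cannot give stability, because the weight in (1) is multiplied by a residual that may be arbitrarily large. Kearns & Ron (1999) weaken the stability requirement but need VC dimension small relative to n. Majority vote is the classical source of $n^{-1/2}$ lower bounds (Devroye et al., 1996, Ch. 24; see also Nachum et al., 2026). Theorem 7 adds the dependence on η and t.

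In high dimensions, Zou et al. (2024) obtain the faster rate 1/n with Gaussian covariates and strongly convex penalties. Bellec (2025; 2026) analyses approximate LOO in the proportional regime, and two recent preprints study the bias and variance of cross-validation there (arXiv:2612.22189, arXiv:2612.41595). Steinberger & Leeb (2023) derive prediction intervals from stability. Misiakiewicz & Saeed (2024) treat generalized cross-validation for kernels under concentration assumptions on the eigenfunctions. These results can be more precise than ours within their models. To our knowledge, none gives a guarantee uniform over kernels, ridges and input distributions.

**Limitations and open questions.** (a) We do not know whether the logarithm is necessary. (b) The bounds concern one rule at a time. At fixed η, a union bound justifies selection among o(√n/log n) prespecified rules, but not over a continuum. (c) The kernel must be independent of the sample, so learned features are not covered.

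## References

- Bachmann, Hofmann, Lucchi (2022). Generalization through the lens of leave-one-out error. *ICLR*.
- Barber, Candès, Ramdas, Tibshirani (2021). Predictive inference with the jackknife+. *Ann. Statist.*
- Bellec (2025; 2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference, I and II. arXiv:2501.02624, arXiv:2611.21877.
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
- Campi, Garatti (2023). Compression, generalization and learning. *JMLR*.
- Devroye, Györfi, Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*.
- Devroye, Wagner (1979). Distribution-free performance bounds for potential function rules. *IEEE Trans. Inf. Theory*.
- Gibbs, Cherian, Candès (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.
- Kearns, Ron (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*.
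- Littlestone, Warmuth (1986). Relating data compression and learnability. Manuscript.
- Misiakiewicz, Saeed (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint.
- Muirhead (1982). *Aspects of Multivariate Statistical Theory*.
- Nachum, Urbanke, Weinberger (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.
- Patil, Wei, Rinaldo, Tibshirani (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*.
- Patil, Rinaldo, Tibshirani (2022). Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. *AISTATS*.
- Rogers, Wagner (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*
- Rogozin (1961). On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.*
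- Singh, Lucchi, Hofmann, Schölkopf (2022). Phenomenology of double descent in finite-width neural networks. *ICLR*.
- Steinberger, Leeb (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.*
- Stickney, Watson (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.*
- Zou, Auddy, Rahnama Rad, Maleki (2024). Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543.
- *A stability theory of cross-validation: bias and variance in high dimensions.* arXiv:2612.22189.
- *The variance of cross-validation in the proportional regime: exact laws and critical learners.* arXiv:2612.41595.

## A Omitted proofs

### A.1 Proof of Theorem 1

**A transfer inequality.** Let h be Λ-Lipschitz on $[0,1]^2$ for the $\ell_1$ distance. Write $H_m=h(L_m,R_m)$ and $U=u(z_{m+1};S_m)$.

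Since $H_{m+1}$ is symmetric in its samples, $\mathbb E[L_{m+1}H_{m+1}]=\mathbb E[UH_{m+1}]$. Since $z_{m+1}$ is independent of $S_m$, we also have $\mathbb E[R_mH_m]=\mathbb E[UH_m]$. Therefore

$$\big|\mathbb E[L_{m+1}H_{m+1}]-\mathbb E[R_mH_m]\big|\le\Lambda\delta_m. \tag{4}$$

**Test functions.** For integers j≥0 let $\varphi_j(s)=s^j(1-s)^2$. Define $h_j(p,q)=q\,\varphi_j(p/q)$ when p<q, and $h_j(p,q)=0$ otherwise. Then

$$q\,h_0(p,q)=(q-p)_+^2,\qquad q\,h_{j+1}(p,q)=p\,h_j(p,q). \tag{5}$$

Binomial probabilities are at most one, so on [0,1] we have

$$s^j(1-s)\le\frac1{j+1},\qquad \varphi_j(s)\le\frac2{(j+1)(j+2)}.$$

Thus $\varphi_j'(s)=js^{j-1}(1-s)^2-2s^j(1-s)$ is a difference of two numbers in [0, 2/(j+1)].

The function $h_j$ is continuous, and on {p<q} its partial derivatives are $\varphi_j'(s)$ and $\varphi_j(s)-s\varphi_j'(s)$, where s=p/q. Hence $h_j$ is 3/(j+1)-Lipschitz. Also $0\le h_j\le2/(j+1)^2$.

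**Increasing the sample size.** Let δ be the maximum in the theorem, and put $A_j=\mathbb E[R_{n+j}\,h_j(L_{n+j},R_{n+j})]$. For j<J, (5) and then (4) give

$$A_{j+1}=\mathbb E[L_{n+j+1}\,h_j(L_{n+j+1},R_{n+j+1})]\ge A_j-\frac{3\delta}{j+1}.$$

Summing over j and using $A_J\le 2/(J+1)^2$,

$$\mathbb E(R_n-L_n)_+^2=A_0\le\frac2{(J+1)^2}+3\delta(1+\log J).$$

**Decreasing the sample size.** Put $B_j=\mathbb E[L_{n-j}\,h_j(R_{n-j},L_{n-j})]$. In the same way,

$$B_{j+1}=\mathbb E[R_{n-j-1}\,h_j(R_{n-j-1},L_{n-j-1})]\ge B_j-\frac{3\delta}{j+1}.$$

So $B_0=\mathbb E(L_n-R_n)_+^2$ obeys the same bound. Adding the two bounds proves the theorem. ∎

### A.2 Proof of Proposition 2

Let u be either the sign score or one minus it. It suffices to show $\mathbb E(L_n-R_n)_+^2\le20/\sqrt n$ in both cases.

**Uniqueness.** Take N samples, with Gram matrix K and labels **y**, and fix I⊂[N]. Call A⊂[N] *good* if

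- A contains [N]∖I;
- $u(z_j;A\setminus j)=1$ for every j∈I∩A;
- $u(z_j;A)=0$ for every j∈I∖A.

We claim that at most one set is good. Let $\alpha^A$ be the coefficient vector of the fit on A, padded with zeros, and put $e^A=\mathbf y-(K+\lambda I)\alpha^A$. Then $e^A_j=0$ for j∈A, and $e^A_j=r(z_j;A)$ for j∉A. For any A and B, this gives

$$(\alpha^A-\alpha^B)^\top(K+\lambda I)(\alpha^A-\alpha^B)=\sum_{j\in A\setminus B}\alpha^A_je^B_j+\sum_{j\in B\setminus A}\alpha^B_je^A_j. \tag{6}$$

Suppose both sets are good. For j∈A∖B, (2) shows that exactly one of $g(z_j)\alpha^A_j$ and $g(z_j)e^B_j$ is positive. Their product is therefore nonpositive. The same applies on B∖A.

Since K+λI is positive definite, (6) forces $\alpha^A=\alpha^B$, and hence $e^A=e^B$. Any j∈A∖B would now have $\alpha_j^A=e_j^B=0$, a contradiction. By symmetry A=B.

**Counting.** Let $q=\lceil\sqrt n\rceil$, so that 2≤q≤n. Fix 0≤i≤q and take N=n+q−i and |I|=q. There are $\binom qi$ sets A⊃[N]∖I with |A∩I|=i, and each has size n.

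Condition on the unordered sample in A. Its i members from I form a uniformly random subset, and the q−i samples outside A are independent test points. So each such set is good with probability

$$\mathbb E\Big[(1-R_n)^{q-i}\prod_{l<i}\frac{(nL_n-l)_+}{n-l}\Big]\ge\mathbb E\big[(1-R_n)^{q-i}(L_n-q/n)_+^{\,i}\big].$$

By uniqueness, $\binom qi$ times this quantity is at most one. Summing over i,

$$\mathbb E\big(1-R_n+(L_n-q/n)_+\big)^q\le q+1 .$$

Let $W=(L_n-R_n-q/n)_+$. When W>0, the integrand equals $(1+W)^q\ge\binom q2W^2$. Hence $\mathbb EW^2\le6/q$, and

$$\mathbb E(L_n-R_n)_+^2\le\frac{12}q+\frac{2q^2}{n^2}\le\frac{20}{\sqrt n}.\qquad∎$$

### A.3 Proof of Theorem 3

Write $\mathcal Q(V,s)=\sup_a\mathbb P(a\le V\le a+s)$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): for independent real variables $V_l$ and $0<s\le s'$,

$$\mathcal Q\Big(\sum_lV_l,\ s'\Big)\le C\,\frac{s'}{s}\Big(\sum_l\big(1-\mathcal Q(V_l,s)\big)\Big)^{-1/2}. \tag{7}$$

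**Lemma 9.** *For a ridge rule, write $f_{S_m}(x)=\sum_{i\le m}w_iy_i$. For every measurable θ(z) and B≥0,*

$$\mathbb P\big(w_m\ne0,\ |r(z;S_m)-\theta(z)|\le B|w_m|\big)\le\nu+C\,\frac{1+B/b}{\sqrt{m\eta}} .$$

*Proof.* By exchangeability we may replace $w_m$ by $w_i$ and average over i. Indices whose input is not noisy contribute at most ν.

Condition on z and $x_1,\dots,x_m$. The weights are then fixed and the training labels are independent. List the noisy indices with non-zero weight in decreasing order of $|w_i|$. If i is in position q, each of the first q indices l satisfies

$$\mathcal Q(w_ly_l,\ b|w_i|)\le\mathcal Q(y_l,b)\le1-\eta.$$

The event for i confines $\sum_lw_ly_l$ to a fixed interval of length $2B|w_i|$. By (7), with $s=b|w_i|$ and $s'=(b+2B)|w_i|$, its probability is at most $C(1+B/b)/\sqrt{q\eta}$. Finally, $m^{-1}\sum_{q\le m}q^{-1/2}\le2/\sqrt m$. ∎

**Lemma 10.** *For a ridge rule, the score $u(z;S)=\mathbf 1\{0<g(z)r(z;S)\le t(z)\}$ satisfies*

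$$\delta_m\le5\nu+C\,\frac{1+\tau/b}{\sqrt{m\eta}} .$$

*Proof.* For a training set S, let $F_S$ be the event $u(z;S+z')\ne u(z;S)$. The average $L_{m+1}$ differs by at most 1/(m+1) from the average of its first m terms. Comparing those terms with the terms of $L_m$, and using exchangeability in (3), gives

$$\delta_m\le\frac1{m+1}+\mathbb P\big(F_{S_m},\ u(z';S_m)=1\big)+\mathbb P\big(F_{S_{m-1}},\ u(z';S_{m-1}+z)=1\big). \tag{8}$$

The first probability accounts for the change in R, and the second for the change in L.

For the relevant S, abbreviate

$$r=r(z;S),\quad r'=r(z';S),\quad \tilde r=r(z;S+z'),\quad\tilde r'=r(z';S+z).$$

By (1), $\tilde r=r-wr'$ and $\tilde r'=r'-w'r$. On $F_S$ we have w≠0, and one of the two thresholds θ∈{0, g(z)t(z)} lies in the closed interval between r and $\tilde r$.

In the first event of (8), |r′|≤τ. Thus $|\tilde r-\theta|\le|\tilde r-r|\le\tau|w|$. We apply Lemma 9 once for each threshold.

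In the second event we know instead that $|\tilde r'|\le\tau$. Put ρ=ww′∈[0,1). Eliminating r′ gives

$$(\tilde r-\theta)-(1-\rho)(r-\theta)=-\rho\theta-w\tilde r' .$$

Since $(\tilde r-\theta)(r-\theta)\le0$, the left side has absolute value at least $|\tilde r-\theta|$. Hence

$$|\tilde r-\theta|\le\tau(\rho+|w|).$$

If |w′|≤1, then ρ≤|w|, so $|\tilde r-\theta|\le2\tau|w|$. We again apply Lemma 9 once for each threshold.

If |w′|>1, then $|\tilde r'|\le\tau|w'|$. We apply Lemma 9 with z′ as the test point, z as the last training point, and threshold zero.

These five applications bound both probabilities in (8). The term 1/(m+1) is absorbed in the constant. ∎

*Proof of Theorem 3.* First consider a ridge rule. Since t≥0,

$$\mathbf 1\{gr>t\}=\mathbf 1\{gr>0\}-\mathbf 1\{0<gr\le t\}.$$

Both $L_n$ and $R_n$ are linear in the score, so we may treat the two terms separately. As $\varepsilon\ge n^{-1/2}$, Proposition 2 bounds the mean squared error of the first by 40ε.

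For the second, take $J=\lfloor\varepsilon^{-1/2}\rfloor$, so that $1\le J\le\lfloor n^{1/4}\rfloor\le n/2$. Lemma 10 and the trivial bound $\delta_m\le2$ give $\delta_m\le C\varepsilon$ for all m≥n/2. Theorem 1 now gives the bound Cε log(e/ε).

Next consider a pointwise limit of ridge rules. For all but countably many s>0, its residual satisfies $\mathbb P(g(z)r(z;S_m)=t(z)+s)=0$ for m=n−1 and m=n. For these s, the scores with threshold t+s converge almost surely, so $L_n$ and $R_n$ converge in $L^2$. The bound therefore holds for the limiting rule with t+s and τ+s. Letting s↓0 along such values and using dominated convergence finishes the proof. ∎

### A.4 Proofs of the corollaries

*Corollary 4.* We have $yr=1-yf_S(x)$. A point with y=1 is misclassified exactly when yr>1, and a point with y=−1 exactly when yr≥1. Apply Theorem 3 with g=y, b=τ=1 and $t=1-s\mathbf 1\{y=-1\}$, and let s↓0. In (a) we have ν=0. For (b), choose $\eta=n^{-1/2}$, so that ν→0 and nη→∞.

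For (c), regard (x,y) as the input, with a kernel that ignores y, and $\tilde y=y+\zeta$ as the label. Every input is then (b,1/2)-noisy. Repeat the argument with g=y, τ=2 and $t=y\tilde y\,(1-s\mathbf 1\{y=-1\})$, noting that $0<y\tilde y\le 2$ almost surely. ∎

*Corollary 5.* We have

$$\min\{r^2,\tau^2\}=\int_0^\tau2t\,\big(\mathbf 1\{r>t\}+\mathbf 1\{-r>t\}\big)\,dt .$$

Apply Theorem 3 and the Cauchy–Schwarz inequality at each t, with b=σ and η=1/2. This gives the first term. The remaining parts of $\mathrm{LOO}_n$ and $\mathrm{Risk}_n$ are nonnegative, and their expectations are the two summands. For the last claim, take $\tau=a\sqrt{M_n}$, let n→∞ and then let a→∞. ∎

### A.5 Proofs for the interpolation threshold

*Proposition 6.* Let β≠0 be the minimum-norm solution on $S_{n-1}$. Let e be a unit vector orthogonal to its inputs, and hence to β. The solution on $S_n$ is β+se, where

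$$s=\frac{y_n-\beta^\top x_n}{e^\top x_n}.$$

Given $S_{n-1}$ and $y_n$, the variables $\gamma_1=\beta^\top x_n/\|\beta\|$ and $\gamma_2=e^\top x_n$ are independent standard normals. Shifting a centred normal increases its absolute value stochastically. So the angle $\arctan(|s|/\|\beta\|)$ between the two solutions dominates $\arctan|\gamma_1/\gamma_2|$, which is uniform on [0,π/2]. A Gaussian test point receives different signs with probability equal to the angle divided by π, whose mean is therefore at least 1/4. ∎

For the remaining proofs we use three facts.

**(i)** In each example the design X is n×(n−1), and almost surely any n−1 of its rows are independent. Let v be a unit vector with $X^\top v=0$, with its sign chosen at random. The fit without sample i interpolates all other samples. Multiplying its residual vector by $v^\top$ gives

$$r(z_i;S_n\setminus z_i)=v^\top\mathbf y/v_i. \tag{9}$$

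**(ii)** A standard Gaussian N×(N−1) matrix has polar decomposition $QM^{1/2}$, where Q is a uniform orthonormal frame independent of the Wishart matrix M. For fixed a, the variable $a^\top M^{-1}a$ has the law of $\|a\|^2/\chi^2_2$ (Muirhead, 1982, §3.2). In particular, $\|M^{-1/2}a\|\ge\|a\|$ with probability at least $1-e^{-1/2}$.

**(iii)** Let v be uniform on the unit sphere of $\mathbb R^n$ or of $\mathbf 1^\perp$. Let $\mathcal B$ be the event that at most 0.04n coordinates satisfy $\sqrt n|v_i|\le0.02$. Then $\mathbb P(\mathcal B^c)\le Ce^{-cn}$.

To see (iii), obtain v by normalizing a standard Gaussian vector γ, after centring it in the second case. Outside an exponentially unlikely event, $|\bar\gamma|\le0.01$ and $\|\gamma\|\le1.5\sqrt n$. Every coordinate in question then has $|\gamma_i|\le0.04$, an event of probability below 0.033. Hoeffding's inequality gives the claim.

*Theorem 7(a).* Apply (ii) inside $\mathbf 1^\perp$ to the centred Gaussian columns. The objects Q, M, the mean $\bar\xi$ and **y** are independent. The vector v is uniform on the sphere of $\mathbf 1^\perp$ and is determined by Q up to sign. The fitted slope and intercept are

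$$\beta=M^{-1/2}Q^\top\mathbf y,\qquad\beta_0=\bar y-\bar\xi^\top\beta .$$

Let m be the number of negative labels. With probability at least $1-e^{-1}-2^{-n}-1/4\ge1/3$, we have $1\le m\le\min\{n-1,4n\eta\}$. For such labels,

$$s^2:=\|\mathbf y-\bar y\mathbf 1\|^2=4m(n-m)/n\in[2,\ 16n\eta].$$

Given **y**, the variable $v^\top\mathbf y/s$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. After multiplication by √n, its density is bounded below on [−1,1]. So the event $\mathcal A$ that m is in this range and $|v^\top\mathbf y|\le0.02/\sqrt n$ has probability at least $c/\sqrt{n\eta}$.

On $\mathcal A$ we have $\|Q^\top\mathbf y\|^2=s^2-(v^\top\mathbf y)^2\ge1$. Condition on (Q,**y**). By (ii) and the symmetry of $\bar\xi$, with probability at least $(1-e^{-1/2})/2$ we have both ‖β‖≥1 and $\beta_0\le1$. In that case, with Φ the standard normal distribution function,

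$$\mathrm{err}_n\ge(1-\eta)\,\Phi(-\beta_0/\|\beta\|)\ge\Phi(-1)/2>0.07 .$$

On the other hand, a misclassified sample has LOO residual of absolute value at least one. By (9), $\mathrm{loo}_n\le0.04$ on $\mathcal A\cap\mathcal B$. The two errors thus differ by at least 0.03 with probability at least $c/\sqrt{n\eta}-Ce^{-cn}$, which proves the claim for $n\ge n_0$. ∎

*Theorem 7(b).* Write $X=QM^{1/2}$. Since $v^\top\mathbf y\sim N(0,\sigma^2)$, the event $|v^\top\mathbf y|\le0.02t/\sqrt n$ has probability at least $ct/(\sigma\sqrt n)$. On its intersection with $\mathcal B$, (9) gives $L_n\le0.04$.

Outside an exponentially unlikely event, $\|Q^\top\mathbf y\|^2\ge n\sigma^2/2$. Given such (Q,**y**), fact (ii) shows that the fitted vector β satisfies $\|\beta\|^2\ge n\sigma^2/2\ge t^2/2$ with probability at least $1-e^{-1/2}$. The test residual is $N(0,\sigma^2+\|\beta\|^2)$, so then $R_n\ge\Phi(-\sqrt2)>0.07$. Since t≥σ, the exponentially small probabilities are negligible and we conclude as in (a). ∎

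*Proposition 8.* Let Y be the n×3 matrix of one-hot labels, $D=Y^\top Y$, and p=(1/2,1/4,1/4). With probability tending to one, D is invertible.

Write $X=QM^{1/2}$. The orthogonal matrix $U=[Q\ v]$ is uniform and independent of (M,Y). Hence $U^\top YD^{-1/2}$ is a uniform 3-frame, which we realize as $G(G^\top G)^{-1/2}$ for a standard Gaussian n×3 matrix G independent of (M,Y). Thus

$$U^\top Y=GA_n,\qquad A_n=(G^\top G)^{-1/2}D^{1/2}\to A=\operatorname{diag}(\sqrt p)\quad\text{in probability}.$$

Let $\gamma^\top$ be the last row of G, and let $G_0$ consist of the other rows.

**LOO accuracy.** By (9), the LOO output for sample i is $Y_i-V/v_i$, where $V=Y^\top v=A\gamma+o_P(1)$. The coordinates of Aγ are almost surely distinct, and $\max_i|v_i|\to0$ in probability. So with probability tending to one, every sample with $v_i<0$ is assigned to the largest coordinate of Aγ, and every sample with $v_i>0$ to the smallest.

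The signs of the $v_i$ are independent fair coins, independent of Y, so they split each class evenly up to $o_P(n)$. The LOO accuracy is therefore $(1-p_{j(\gamma)})/2+o_P(1)$, where j(γ) indexes the median coordinate of Aγ. This limit equals 1/4 or 3/8, each with positive probability.

**Test accuracy.** The fitted vectors are the columns of $HA_n$, where $H=M^{-1/2}G_0$. They form a triangle. If its angle at vertex j is $\omega_j$, then class j is predicted with probability $(\pi-\omega_j)/(2\pi)$. The test accuracy is thus an affine function of the angles.

For a fixed unit vector a, conditionally on M, the variable $\|Ha\|^2$ is a nonnegative Gaussian quadratic form with mean $\operatorname{tr}M^{-1}$. By the exponential Markov inequality, it is below s times its mean with probability at most $\sqrt{es}$. Also $\mathbb E[\|H\|_F^2\mid M]=3\operatorname{tr}M^{-1}$. Hence $\|H\|_F/\|Ha\|=O_P(1)$.

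Replacing $A_n$ by A therefore changes each edge of the triangle by $o_P(1)$ times its length, and each angle by $o_P(1)$. So the test accuracy is within $o_P(1)$ of a bounded function of $(M,G_0)$, which is independent of γ. It follows that

$$\liminf_n\ \mathbb E(\mathrm{loo}_n-\mathrm{err}_n)^2\ge\operatorname{Var}\big(p_{j(\gamma)}/2\big)>0.\qquad∎$$
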